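\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks
\begin{document}

\title{Projected Distributed Kalman Filtering over Fixed Strongly Connected Networks: Sharp Decay of the Constraint Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the number $L$ of fusion-projection steps per sample affects the time-based projected distributed Kalman filter of He, Hu, Hong, Shi and Fang, for linear systems with state equality constraints over a fixed strongly connected network of $N$ agents. Their bound on the mean square error in the constrained directions is of order $1/L$. First, for the same filter and $L\geq N$, we prove the bound $CL^{-2}\exp(-cL^2/(L+\kappa))$ without any observability or invertibility condition. Here the error is weighted by the constraint information, $\kappa$ is the ratio of statistical to constraint information, and $c,C$ depend only on the network. Second, for bounded $\kappa$, we find the exact worst-case decay factor $\theta_*<1$ on every such network. It is determined by the weight matrix alone. Under extended collective observability, uniformly invertible dynamics and uniform bounds on the system data, including the measurement information, the known covariance bound $(P_1+LP_2)^{-1}$ then improves to one of the form $(P_1+\theta^{-2L}P_2)^{-1}$ for every $\theta\in(\theta_*,1)$. Finally, we construct systems showing that, for this filter, the power $L^{-2}$, the order of the exponent and the factor $\theta_*$ cannot be improved.
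\end{abstract}

\section{Introduction}
In distributed state estimation, a group of agents tracks a dynamical system from local measurements and from messages sent by neighbors. The state often satisfies linear relations imposed by geometry or by conservation laws, and each agent may know only some of them. Since communication is costly, one wants to know how many exchanges per sample are needed before every agent profits from all these relations.

A widely used class of distributed Kalman filters combines local updates with covariance intersection (CI) \cite{Julier}. Battistelli and Chisci \cite{BC} proved mean square boundedness under collective observability and invertible dynamics. System matrices that are singular at some times were allowed in \cite{HXF}, convergence in the time-invariant case was proved in \cite{HCRE}, and time-varying graphs without connectivity were treated in \cite{HCSY}. For a different filter, based on consensus on measurements, \cite{Qian} showed that the gap to the centralized filter decays exponentially in the number of consensus steps, at a rate controlled by the second eigenvalue of the weight matrix. None of these works involves constraints.

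State equality constraints (SEC) can be added to a Kalman filter by projection \cite{Simon}, and a consensus filter with projection onto inequality constraints was studied in \cite{HuKyb}. He, Hu, Hong, Shi and Fang \cite{He} introduced the time-based projected distributed Kalman filter (TPDKF), which alternates CI and local projection $L$ times per sample. Their main boundedness result \cite[Theorem 2]{He} assumes strong connectivity, extended collective observability (ECO), uniformly bounded and invertible dynamics, and a constant global constraint matrix. It states that, after a finite time,
\begin{equation}\label{old}
E\{e_{k,i}e_{k,i}^T\}\leq (P_1+LP_2)^{-1},\qquad
\lambda_{\max}\big(E\{\underline e_{k,i}\underline e_{k,i}^T\}\big)<\frac{\rho_1}{L}.
\end{equation}
Here $e_{k,i}$ is the error of agent $i$ at time $k$, $\underline e_{k,i}$ is its component in the constrained directions, $P_1>0$, and $P_2\geq0$ has the rank of the constraints. To our knowledge, no better dependence on $L$ has been published. The proof goes through the covariance bound computed by the filter, which cannot give more than $1/L$ (Remark \ref{rem_P}).

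The inner loop of TPDKF resembles projected consensus \cite{NOP}. For linear equations, that method converges exponentially \cite{MLM,LMNB}, but its rate deteriorates as the local solution spaces become nearly parallel. Those results concern scalar weights and fixed orthogonal projections. In TPDKF the weights are matrices, and each projection uses a metric that differs between agents and grows at every step. Thus the inner loop needs its own analysis.

The aim of this paper is to find the true dependence on $L$ for the unmodified filter on a fixed strongly connected network. There are three contributions.
\begin{enumerate}
\item For $L\geq N$, we bound the weighted constraint error by $CL^{-2}\exp(-cL^2/(L+\kappa))$, where $\kappa$ is an information ratio and $c,C$ depend only on the network (Theorem \ref{thm_universal}). The bound holds at every time and needs neither observability nor invertible dynamics.
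\item We define a number $\theta_*<1$ from the weight matrix. If $\kappa$ is bounded, the weighted constraint error is $O(\theta^{2L})$ for every $\theta\in(\theta_*,1)$ (Theorem \ref{thm_rate}). Under ECO and the uniform bounds of Assumption \ref{ass_bounds}, this replaces $L$ by $\theta^{-2L}$ in both parts of (\ref{old}) (Theorem \ref{thm_main}).
\item We prove matching lower bounds on every such network, directed or not (Theorem \ref{thm_sharp}). In particular, $\theta_*$ is the exact worst-case factor, and $L^{-2}$ is the exact worst-case order when the measurement information is not bounded.
\end{enumerate}

Section II describes the model and the filter. Section III proves the upper bounds, and Section IV proves the lower bounds. Section V evaluates $\theta_*$ on several networks, and Section VI concludes. Auxiliary results are proved in the appendices.

Notations: Symmetric matrices are compared in the positive semidefinite order, and $\pm M\leq M'$ means $-M'\leq M\leq M'$. For $M\geq0$, $|x|_M^2=x^*Mx$, and $\lambda_{\min}^+(M)$ is the least positive eigenvalue. We write $|x|$ for the Euclidean norm, $[M]_{ij}$ for an entry, $\rho(M)$ for the spectral radius and $M^-$ for the Moore--Penrose inverse. The vector of ones is $\mathbf 1$, and $\delta_i$ is the $i$th coordinate vector. The letters $c$ and $C$ denote positive constants that may change from line to line.

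\section{Problem Formulation and Filter Design}
This section recalls the setting of \cite{He} and defines the quantities to be estimated.

\subsection{Problem Statement}
Consider a state $x_k\in\mathbb R^n$ and agents $i\in\mathcal V=\{1,\dots,N\}$, $N\geq2$, with
\begin{equation}\label{system}
x_{k+1}=A_kx_k+\omega_k,\qquad y_{k,i}=H_{k,i}x_k+v_{k,i},\qquad D_{k,i}x_k=d_{k,i}.
\end{equation}
The matrices and the vectors $d_{k,i}$ are deterministic. The initial state, the vectors $\omega_k$ and the vectors $v_k=(v_{k,i})_{i\in\mathcal V}$ are mutually independent. The noises have zero mean, with $E\{\omega_k\omega_k^T\}\leq Q_k$ and $E\{v_{k,i}v_{k,i}^T\}\leq R_{k,i}$, where $Q_k,R_{k,i}>0$. Noises of different agents at the same time may be correlated. Each $D_{k,i}$ is zero or has full row rank, and the matrix $D_k$ obtained by stacking them is nonzero. We put $S_{k,i}=H_{k,i}^TR_{k,i}^{-1}H_{k,i}$, $\Phi_{k,k}=I$, and $\Phi_{t,k}=A_{t-1}\cdots A_k$ for $t>k$.

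The network is described by a row stochastic matrix $\mathcal A=[a_{ij}]$ with positive diagonal. Agent $i$ receives from agent $j$ when $a_{ij}>0$. The entries of $\mathcal A^s$ are denoted by $a_{ij,s}$.

\begin{assumption}\label{ass_graph}
The graph of $\mathcal A$ is strongly connected.
\end{assumption}

This assumption is in force throughout. It gives unique numbers $\pi_i>0$ with $\sum_i\pi_i=1$ and $\sum_i\pi_ia_{ij}=\pi_j$. Let $\mu<1$ be the largest modulus of an eigenvalue of $\mathcal A$ other than $1$. Among our upper bounds on the error, only Theorem \ref{thm_main} uses the next two assumptions.

\begin{assumption}\label{ass_eco} (ECO \cite{He})
For some integer $\bar N\geq1$ and some $\alpha>0$,
\[
\sum_{t=k}^{k+\bar N}\sum_{j\in\mathcal V}\Phi_{t,k}^T\big(S_{t,j}+D_{t,j}^TD_{t,j}\big)\Phi_{t,k}\geq\alpha I,\qquad k\geq0 .
\]
\end{assumption}

\begin{assumption}\label{ass_bounds}
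(a) The eigenvalues of $A_kA_k^T$ and $Q_k$, and the nonzero eigenvalues of $D_k^TD_k$, lie in a fixed compact subset of $(0,\infty)$. (b) The matrices $S_{k,i}$ are uniformly bounded.
\end{assumption}

Part (a) corresponds to the standing bounds of \cite{He}, where the normalization is put on a full row rank global constraint matrix instead of $D_k$. Part (b) is not listed in \cite{He}. It is automatic for time-invariant sensors, and Theorem \ref{thm_sharp} shows that exponential decay fails without it.

\subsection{Filtering Structure}
Given design parameters $\varepsilon_i>0$, define the local and the global constraint information by
\[
\Gamma_{k,i}=\varepsilon_i^{-1}D_{k,i}^TD_{k,i},\qquad G_k=\sum_{i}\pi_i\Gamma_{k,i}.
\]
Table \ref{tab} shows TPDKF, with the covariance updates of \cite{He} rewritten by the matrix inversion lemma. The errors are $\tilde e_{k,i}=\tilde x_{k,i}-x_k$ and $e_{k,i}=\hat x_{k,i}-x_k$. The initial pairs $(\hat x_{0,i},P_{0,i})$ are deterministic, with $E\{e_{0,i}e_{0,i}^T\}\leq P_{0,i}$.

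\begin{table}[htbp]
\caption{The filter TPDKF of \cite{He}}\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l}
\hline\hline
\textbf{Prediction:} $\bar x_{k,i}=A_{k-1}\hat x_{k-1,i}$,\quad $\bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+Q_{k-1}$\\
\textbf{Measurement update:} $\tilde P_{k,i}=(\bar P_{k,i}^{-1}+S_{k,i})^{-1}$,\quad
$\tilde x_{k,i}=\bar x_{k,i}+\tilde P_{k,i}H_{k,i}^TR_{k,i}^{-1}(y_{k,i}-H_{k,i}\bar x_{k,i})$\\
\textbf{For} $l=0,\dots,L-1$, starting from $\tilde x_{k,i}^0=\tilde x_{k,i}$ and $\tilde P_{k,i}^0=\tilde P_{k,i}$:\\
\qquad\textbf{Fusion:} $\check P_{k,i}^l=\big(\sum_ja_{ij}(\tilde P_{k,j}^l)^{-1}\big)^{-1}$,\quad
$\check x_{k,i}^l=\check P_{k,i}^l\sum_ja_{ij}(\tilde P_{k,j}^l)^{-1}\tilde x_{k,j}^l$\\
\qquad\textbf{Projection:} $\tilde x_{k,i}^{l+1}=\check x_{k,i}^l-\check P_{k,i}^lD_{k,i}^T(D_{k,i}\check P_{k,i}^lD_{k,i}^T)^-(D_{k,i}\check x_{k,i}^l-d_{k,i})$,\quad
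$\tilde P_{k,i}^{l+1}=\big((\check P_{k,i}^l)^{-1}+\Gamma_{k,i}\big)^{-1}$\\
\textbf{Output:} $\hat x_{k,i}=\tilde x_{k,i}^L$,\quad $P_{k,i}=\tilde P_{k,i}^L$\\
\hline
\end{tabular}
\end{table}

The only result that we import from \cite{He} is consistency (Lemma 2 and its proof there): for all $k,L\geq1$ and $i\in\mathcal V$,
\begin{equation}\label{consistency}
E\{\tilde e_{k,i}\tilde e_{k,i}^T\}\leq\tilde P_{k,i},\qquad E\{e_{k,i}e_{k,i}^T\}\leq P_{k,i}.
\end{equation}
Its proof uses only the independence and second moment conditions above.

\begin{definition}
The \textbf{weighted constraint error} and the \textbf{information ratio} at time $k\geq1$ are
\[
\mathcal M_k(L)=\max_{i}\lambda_{\max}\big(G_k^{1/2}E\{e_{k,i}e_{k,i}^T\}G_k^{1/2}\big),\qquad
\kappa_k=\frac{\lambda_{\max}\big(Q_{k-1}^{-1}+\sum_j\pi_jS_{k,j}\big)}{\lambda_{\min}^+(G_k)} .
\]
\end{definition}

The ratio $\kappa_k$ does not depend on $L$. Let $\underline e_{k,i}$ list the coordinates of $e_{k,i}$ along an orthonormal basis of $(\ker D_k)^\perp$. This is the constraint estimation error of \cite{He}, with an orthogonal change of variables. Since $\ker G_k=\ker D_k$,
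\begin{equation}\label{compare}
\frac{\mathcal M_k(L)}{\lambda_{\max}(G_k)}\leq\max_i\lambda_{\max}\big(E\{\underline e_{k,i}\underline e_{k,i}^T\}\big)\leq\frac{\mathcal M_k(L)}{\lambda_{\min}^+(G_k)} .
\end{equation}
We address two questions.
\begin{enumerate}
\item Which decay of $\mathcal M_k(L)$ does the network guarantee for all systems?
\item Which exponential factor does it guarantee when $\kappa_k$ is bounded?
\end{enumerate}

\section{Estimation Performance of TPDKF}
In this section we view the inner loop as a deterministic linear map acting on the errors. We bound this map first and take expectations afterwards.

\subsection{Fusion-projection Dynamics}
Fix $k$ and $L$, and drop the index $k$. Put
\[
B_i=\tilde P_{k,i}^{-1},\qquad \bar B=\sum_i\pi_iB_i,\qquad \Omega_i^l=(\tilde P_{k,i}^l)^{-1},\qquad\bar\Omega^l=\bar B+lG .
\]
The inner recursion makes sense for all $l\geq0$, and we continue it beyond $L$ when convenient. From $\Omega_i^{l+1}=\sum_ja_{ij}\Omega_j^l+\Gamma_i$ we get
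\begin{equation}\label{Omega}
\Omega_i^l=\sum_ma_{im,l}B_m+\sum_{s=0}^{l-1}\sum_ma_{im,s}\Gamma_m,\qquad \sum_i\pi_i\Omega_i^l=\bar\Omega^l .
\end{equation}
Since $\bar P_{k,i}\geq Q_{k-1}$, we have $\lambda_{\max}(\bar B)\leq\kappa_k\lambda_{\min}^+(G)$. Taking the Euclidean projection onto $\ker G$ therefore shows that
\begin{equation}\label{kappa}
\min_{z\in\ker G}|x-z|_{\bar B}^2\leq\kappa_k|x|_G^2,\qquad x\in\mathbb R^n .
\end{equation}

\begin{remark}\label{rem_P}
By (\ref{Omega}), $\pi_iP_{k,i}^{-1}\leq\lambda_{\max}(\bar B)I+LG$. Hence $\lambda_{\max}(G^{1/2}P_{k,i}G^{1/2})\geq\pi_i/(L+\kappa_k)$. No estimate of $P_{k,i}$ can thus improve the order $1/L$ in (\ref{old}).
\end{remark}

Let $\mathcal K=\prod_i\ker\Gamma_i$. For $u=(u_i)\in(\mathbb R^n)^N$, let $T_lu$ be the unique element of $\mathcal K$ such that, for each $i$,
\begin{equation}\label{step}
h_i^T\Omega_i^{l+1}(T_lu)_i=\sum_ja_{ij}h_i^T\Omega_j^lu_j\qquad\text{for all }h_i\in\ker\Gamma_i .
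\end{equation}
For such $h_i$ we also have
\begin{equation}\label{kernel}
h_i^T\Omega_i^{l+1}=\sum_ja_{ij}h_i^T\Omega_j^l=h_i^T(\check P_{k,i}^l)^{-1}.
\end{equation}
Both $\tilde x_{k,i}^{l+1}$ and $x_k$ satisfy the constraint of agent $i$. Subtracting $x_k$ in the projection step and multiplying by $h_i^T(\check P_{k,i}^l)^{-1}$ gives (\ref{step}) for the errors. Hence
\begin{equation}\label{errormap}
(e_{k,i})_{i}=T_{L-1}\cdots T_0\,\tilde e,\qquad\tilde e=(\tilde e_{k,i})_{i}.
\end{equation}
Define
\[
\langle h,u\rangle_l=\sum_i\pi_ih_i^T\Omega_i^lu_i,\qquad
\mathcal E_l(u)=\sum_{i,j}\pi_ia_{ij}|u_j-(T_lu)_i|^2_{\Omega_j^l},\qquad
\osc_l(u)=\max_{i,j}|u_i-u_j|_{\bar\Omega^l},
\]
and $\|u\|_l^2=\langle u,u\rangle_l$. For $z\in\mathbb R^n$, write $\mathbf z=(z,\dots,z)$.

The first lemma is an exact form of the CI inequality \cite[Lemma 2]{BC}, which was used for the mean error in \cite{He}. We need the term that the inequality discards.

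\begin{lemma}\label{lem_energy}
For all $u$ and $l\geq0$, $\|u\|_l^2-\|T_lu\|_{l+1}^2=\mathcal E_l(u)$. If $z\in\ker G$, then $T_l\mathbf z=\mathbf z$ and $\langle\mathbf z,T_lu\rangle_{l+1}=\langle\mathbf z,u\rangle_l$.
\end{lemma}
\begin{proof} See Appendix \ref{app_basic}. \end{proof}

\begin{lemma}\label{lem_metric}
Let $\nu\in(\mu,1)$ and $\Lambda^l=\nu^l\bar B+G$. There are $c,C$, depending only on $\mathcal A$ and $\nu$, such that for $l\geq N$, $i\in\mathcal V$ and $u\in\mathcal K$,
\begin{gather}
c\,\bar\Omega^l\leq\Omega_i^l\leq C\bar\Omega^l,\qquad\Lambda^l\leq C\bar\Omega^l/l,\label{equiv}\\
\pm(\Omega_i^l-\bar\Omega^l)\leq C\Lambda^l,\qquad\pm(\Omega_i^{l+1}-\Omega_i^l)\leq C\Lambda^l,\label{perturb}\\
\osc_l(u)^2+\osc_l(T_lu)^2\leq C\mathcal E_l(u),\qquad l\,|u_i|_G^2\leq N\osc_l(u)^2.\label{poincare}
\end{gather}
\end{lemma}
\begin{proof} See Appendix \ref{app_basic}. \end{proof}

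For a sequence $u^{l+1}=T_lu^l$, write
\[
V_l=\|u^l\|_l^2,\qquad\Delta_l=\mathcal E_l(u^l)=V_l-V_{l+1}.
\]
Lemma \ref{lem_energy} bounds the sum of the $\Delta_l$. The output of the filter, however, is the last iterate, and the next lemma bounds a single term. Its proof adapts the time-weighted energy method for parabolic equations \cite{LR}.

\begin{lemma}\label{lem_smooth}
There is $C$, depending only on $\mathcal A$, such that $\Delta_L\leq CV_m/(L-m)$ whenever $N\leq m<L$.
\end{lemma}
\begin{proof} See Appendix \ref{app_smooth}. \end{proof}

Deterministic bounds pass to second moments with no factor depending on $n$.

\begin{lemma}\label{lem_transfer}
If a deterministic linear map $\Psi:(\mathbb R^n)^N\to\mathbb R^n$ satisfies $|\Psi u|^2\leq\gamma\|u\|_0^2$ for all $u$, then $E\{(\Psi\tilde e)(\Psi\tilde e)^T\}\leq\gamma I$.
\end{lemma}
\begin{proof} See Appendix \ref{app_basic}. \end{proof}

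\subsection{A Bound for All Systems}
Besides the constraint error, we estimate the distance to
\[
x_k^*=\arg\min\Big\{\sum_j\pi_j|x-\tilde x_{k,j}|^2_{\tilde P_{k,j}^{-1}}\ :\ D_{k,i}x=d_{k,i}\text{ for all }i\Big\}.
\]
A fusion center would obtain $x_k^*$ by applying CI with weights $\pi_j$ to all updated estimates and projecting onto all constraints.

\begin{theorem}\label{thm_universal} (\textbf{Decay for all systems})
Under Assumption \ref{ass_graph}, there are $c,C>0$, depending only on $\mathcal A$, with the following property. For every system (\ref{system}), all $\varepsilon_1,\dots,\varepsilon_N>0$, all $k\geq1$ and all $L\geq N$,
\begin{equation}\label{universal}
\mathcal M_k(L)\leq\frac{C}{L^2}\exp\Big(-\frac{cL^2}{L+\kappa_k}\Big).
\end{equation}
Moreover, for every $i\in\mathcal V$,
\begin{equation}\label{ideal}
E\{(\hat x_{k,i}-x_k^*)(\hat x_{k,i}-x_k^*)^T\}\leq C\exp\Big(-\frac{cL^2}{L+\kappa_k}\Big)P_{k,i}.
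\end{equation}
\end{theorem}
\begin{proof}
Use Lemma \ref{lem_metric} with $\nu=(1+\mu)/2$. Given $u\in(\mathbb R^n)^N$, let $z=z(u)$ minimize $\|u-\mathbf z\|_0$ over $\ker G$. The map $u\mapsto z(u)$ is linear. Put $u^0=u-\mathbf z$ and $u^{l+1}=T_lu^l$. By Lemma \ref{lem_energy},
\begin{equation}\label{center}
T_{L-1}\cdots T_0u=u^L+\mathbf z,\qquad V_0\leq\|u\|_0^2,\qquad\langle\mathbf z',u^l\rangle_l=0\quad(z'\in\ker G,\ l\geq0).
\end{equation}

Let $l\geq N$, so that $u^l\in\mathcal K$. Choose $z'$ attaining the minimum in (\ref{kappa}) for $x=u_1^l$. The orthogonality in (\ref{center}), together with (\ref{equiv}) and (\ref{poincare}), gives
\[
V_l\leq\|u^l-\mathbf z'\|_l^2\leq C\Big(\osc_l(u^l)^2+(\kappa_k+l)|u_1^l|_G^2\Big)\leq C\,\frac{l+\kappa_k}{l}\,\Delta_l .
\]
Therefore $V_{l+1}\leq\exp(-cl/(l+\kappa_k))V_l$.

Suppose that $L\geq8N$, and let $m=\lceil L/2\rceil$. At least $L/8$ integers $l$ satisfy $L/4\leq l<m$, and each has $l/(l+\kappa_k)\geq L/(4(L+\kappa_k))$. Hence
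\[
V_L\leq V_m\leq\gamma V_0,\qquad\gamma=\exp\big(-cL^2/(L+\kappa_k)\big).
\]
By (\ref{poincare}) and Lemma \ref{lem_smooth}, $|u_i^L|_G^2\leq C\Delta_L/L\leq CV_m/L^2$. Since $Gz=0$, we obtain
\begin{equation}\label{pathwise}
|u_i^L+z|_G^2\leq\frac{C\gamma}{L^2}\|u\|_0^2,\qquad|u_i^L|_{\Omega_i^L}^2\leq\frac{V_L}{\pi_i}\leq C\gamma\|u\|_0^2 .
\end{equation}
For $N\leq L<8N$, the inequalities $\Delta_L\leq V_L\leq V_0$ give (\ref{pathwise}) with a larger $C$.

The set of states satisfying all constraints is $x_k+\ker G$, so $x_k^*=x_k+z(\tilde e)$. For $u=\tilde e$, (\ref{errormap}) thus gives $u_i^L+z=e_{k,i}$ and $u_i^L=\hat x_{k,i}-x_k^*$. Applying Lemma \ref{lem_transfer} to $u\mapsto G^{1/2}(u_i^L+z)$ and to $u\mapsto(\Omega_i^L)^{1/2}u_i^L$ proves (\ref{universal}) and (\ref{ideal}).
\end{proof}

Combining (\ref{universal}) with (\ref{compare}) yields a first improvement of (\ref{old}).

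\begin{corollary}
Suppose that Assumption \ref{ass_graph} holds and $\inf_k\lambda_{\min}^+(D_k^TD_k)>0$. Then there is $\rho_1$ such that $\lambda_{\max}(E\{\underline e_{k,i}\underline e_{k,i}^T\})\leq\rho_1/L^2$ for all $k\geq1$, $L\geq N$ and $i\in\mathcal V$.
\end{corollary}

\begin{remark}
By (\ref{universal}), an accuracy $\mathcal M_k(L)\leq\epsilon<1/2$ is reached after
\[
O\Big(\min\Big\{\epsilon^{-1/2},\ \log(1/\epsilon)+\sqrt{\kappa_k\log(1/\epsilon)}\Big\}\Big)
\]
steps, with a constant depending only on $\mathcal A$. The bound (\ref{old}) asks for order $1/\epsilon$ steps.
\end{remark}

\subsection{Exponential Rate and Mean Square Boundedness}
We now turn to the best exponential factor. Let $\mathcal F$ be the compact set of unit vectors in $\mathbb R^N$ that have nonnegative entries and at least one zero entry.

\begin{definition}\label{def_theta}
For $w\in(0,\infty)^N$, let
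\[
r(w)=\max_{f\in\mathcal F}\frac{\sum_{i,j}w_ia_{ij}f_if_j}{\sum_iw_if_i^2},\qquad r_*=\inf_wr(w).
\]
The \textbf{constraint decay factor} of the network is $\theta_*=\max\{r_*,\mu^2\}$.
\end{definition}

Let $\mathcal A_{-m}$ be the matrix obtained by deleting row and column $m$ of $\mathcal A$.

\begin{proposition}\label{prop_theta}
Under Assumption \ref{ass_graph}, $0<\max_m\rho(\mathcal A_{-m})\leq r_*\leq\theta_*<1$. If $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$, then $r_*=\max_m\rho(\mathcal A_{-m})$. If, in addition, $\mathcal A$ has no negative eigenvalue, then $\theta_*=r_*$.
\end{proposition}
\begin{proof} See Appendix \ref{app_theta}. \end{proof}

\begin{theorem}\label{thm_rate} (\textbf{Exponential rate})
Let Assumption \ref{ass_graph} hold, and let $\theta\in(\theta_*,1)$ and $\kappa>0$. There is $C$, depending only on $\mathcal A$, $\theta$ and $\kappa$, such that for every system (\ref{system}) and every $k\geq1$ with $\kappa_k\leq\kappa$,
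\[
\mathcal M_k(L)\leq C\theta^{2L},\qquad L\geq N .
\]
\end{theorem}
\begin{proof}
Choose $\nu\in(\mu,\sqrt\theta)$, and choose $w$ and $r$ with $r(w)<r<\theta$. All constants in this proof depend only on $\mathcal A,\theta,\kappa$. Let $u^l$ be as in (\ref{center}). By homogeneity and Lemma \ref{lem_transfer}, it suffices to show that $|u_i^L|_G\leq C\theta^L$ when $V_0\leq1$.

\emph{Step 1: coordinates.} Take a $\bar B$-orthonormal basis of $\ker G$, followed by a $G$-orthonormal basis of the $\bar B$-orthogonal complement of $\ker G$. Relation (\ref{step}) is invariant under this change of coordinates. In the new coordinates,
\[
\bar B=\diag(I,B'),\qquad G=\diag(0,I),\qquad\Gamma_m=\diag(0,\Gamma_m'),\qquad\sum_m\pi_m\Gamma_m'=I,
\]
and $B'\leq\kappa I$ by (\ref{kappa}). If $\ker G=\{0\}$, the first blocks are absent. Since $|a_{im,l}-\pi_m|\leq C\nu^l$, formula (\ref{Omega}) gives, in operator norm,
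\[
\Omega_i^l=\begin{pmatrix}U_i^l&J_i^l\\(J_i^l)^T&W_i^l\end{pmatrix},\qquad J_i^l=O(\nu^l),\qquad W_i^l=lI+O(1).
\]
For $l\geq N$, (\ref{equiv}) gives $U_i^l\geq cI$. Let $q_i^l$ be the second block of $u_i^l$. Then $|q_i^l|=|u_i^l|_G$. For $l\geq N$, this is at most $C$ by (\ref{equiv}), and $q^l=(q_i^l)_i$ belongs to $\mathcal K'=\prod_i\ker\Gamma_i'$.

\emph{Step 2: the limiting iteration.} Let $\zeta_i^l$ be the first block of $\Omega_i^lu_i^l$. Testing (\ref{step}) with vectors of $\ker G$ gives $\zeta_i^{l+1}=\sum_ja_{ij}\zeta_j^l$. Also $|\zeta_i^0|\leq|B_iu_i^0|\leq C$, and $\sum_i\pi_i\zeta_i^0=0$ by (\ref{center}). Hence $|\zeta_i^l|\leq C\nu^l$. For $l\geq N$, the second block of $\Omega_i^lu_i^l$ equals
\[
\big(W_i^l-(J_i^l)^T(U_i^l)^{-1}J_i^l\big)q_i^l+(J_i^l)^T(U_i^l)^{-1}\zeta_i^l=l\,q_i^l+O(|q_i^l|)+O(\nu^{2l}).
\]
Let $\Pi_i$ be the orthogonal projector onto $\ker\Gamma_i'$, and define $T$ on $\mathcal K'$ by $(Tq)_i=\Pi_i\sum_ja_{ij}q_j$. Testing (\ref{step}) with vectors of $\{0\}\times\ker\Gamma_i'$ and dividing by $l$ yields
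\begin{equation}\label{limit}
|q^{l+1}-Tq^l|\leq\frac Cl\big(|q^l|+|q^{l+1}|\big)+C\nu^{2l},\qquad l\geq N .
\end{equation}

\emph{Step 3: powers of $T$.} Give the complexification of $\mathcal K'$ the inner product $(q,q')_w=\sum_iw_iq_i^*q_i'$ and its norm $\|\cdot\|_w$. For $q$ in this space, put $f_{m,i}=|q_i|_{\Gamma_m'}$. Then $f_{m,m}=0$. Using $\sum_m\pi_m\Gamma_m'=I$ twice, the Cauchy--Schwarz inequality and Definition \ref{def_theta}, we get
\begin{align*}
|(q,Tq)_w|&=\Big|\sum_m\pi_m\sum_{i,j}w_ia_{ij}\,q_i^*\Gamma_m'q_j\Big|
\leq\sum_m\pi_m\sum_{i,j}w_ia_{ij}f_{m,i}f_{m,j}\\
&\leq r(w)\sum_m\pi_m\sum_iw_if_{m,i}^2=r(w)\|q\|_w^2 .
\end{align*}
Thus $\rho(T)\leq r(w)$, and $\|(\lambda I-T)^{-1}\|_w\leq1/(r-r(w))$ for $|\lambda|=r$. Cauchy's integral formula on this circle gives $\|T^s\|_w\leq r^{s+1}/(r-r(w))$ for all $s\geq0$.

\emph{Step 4: conclusion.} The norm $|q|_*=\sup_{s\geq0}r^{-s}\|T^sq\|_w$ satisfies $c|q|\leq|q|_*\leq C|q|$ and $|Tq|_*\leq r|q|_*$. As $r<\theta$, (\ref{limit}) provides $l_0\geq N$, depending only on $\mathcal A,\theta,\kappa$, such that
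\[
|q^{l+1}|_*\leq\theta|q^l|_*+C\nu^{2l},\qquad l\geq l_0 .
\]
Divide by $\theta^{l+1}$ and sum over $l$. Since $\nu^2<\theta$ and $|q^l|\leq C$ for $N\leq l\leq l_0$, we obtain $|q^L|\leq C\theta^L$ for all $L\geq N$.
\end{proof}

\begin{remark}
The map $T$ is the projected consensus iteration of \cite{NOP,MLM}, but in the metric $G$, which the covariance recursion builds up by itself. This metric makes the rate independent of the angles between the constraints. For example, take two agents with all weights $1/2$, whose constraint sets are two lines in the plane meeting at an angle $\varphi\in(0,\pi/2]$. Euclidean projected consensus has the factor $(1+\cos\varphi)/2$, which tends to $1$ as $\varphi\to0$. In contrast, $\theta_*=1/2$. A small angle enters Theorem \ref{thm_rate} only through $\kappa$.
\end{remark}

To control the unconstrained directions, we need a bound on $P_{k,i}$ that is uniform in $L$. It follows from the Gramian argument of \cite{BC,He}, which we repeat to verify this uniformity.

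\begin{lemma}\label{lem_bounded}
Under Assumptions \ref{ass_graph}--\ref{ass_bounds}, there is $p$ such that $P_{k,i}\leq pI$ for all $k\geq N+\bar N$, $L\geq1$ and $i\in\mathcal V$.
\end{lemma}
\begin{proof} See Appendix \ref{app_bounded}. \end{proof}

\begin{theorem}\label{thm_main} (\textbf{Mean square boundedness})
Let Assumptions \ref{ass_graph}--\ref{ass_bounds} hold, and let $\theta\in(\theta_*,1)$. There are $p_1,p_2,\rho_1>0$ such that, for all $L\geq1$, $k\geq N+\bar N$ and $i\in\mathcal V$,
\begin{equation}\label{main}
E\{e_{k,i}e_{k,i}^T\}\leq\big(p_1I+\theta^{-2L}p_2D_k^TD_k\big)^{-1},\qquad
\lambda_{\max}\big(E\{\underline e_{k,i}\underline e_{k,i}^T\}\big)\leq\rho_1\theta^{2L}.
\end{equation}
\end{theorem}
\begin{proof}
Here constants may depend on the system and on the $\varepsilon_j$, but not on $k$, $L$ or $i$. We have $cD_k^TD_k\leq G_k\leq CD_k^TD_k$, so Assumption \ref{ass_bounds} gives $\sup_k\kappa_k<\infty$. Let $\Sigma=E\{e_{k,i}e_{k,i}^T\}$. By (\ref{consistency}) and Lemma \ref{lem_bounded}, $\Sigma\leq pI$. This bounds $\mathcal M_k(L)$ for $L<N$. Together with Theorem \ref{thm_rate}, it gives a constant $C_1$ with $\mathcal M_k(L)\leq C_1\theta^{2L}$ for all $L\geq1$. The second claim follows from (\ref{compare}).

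For the first claim, let $M=(2p)^{-1}I+(2C_1\theta^{2L})^{-1}G_k$. The matrices $\Sigma^{1/2}G_k\Sigma^{1/2}$ and $G_k^{1/2}\Sigma G_k^{1/2}$ have the same eigenvalues. Hence $\Sigma^{1/2}M\Sigma^{1/2}\leq I$, which is equivalent to $\Sigma\leq M^{-1}$. It remains to use $G_k\geq cD_k^TD_k$.
\end{proof}

\begin{remark}
Theorem \ref{thm_main} lets the global constraints vary with time. If $\ker D_k$ is constant, as in \cite[Theorem 2]{He}, then $p_2D_k^TD_k$ dominates a fixed positive multiple $P_2$ of the projector onto $(\ker D_k)^\perp$. In that case (\ref{main}) gives (\ref{old}) with $\theta^{-2L}$ in place of $L$.
\end{remark}

\section{Sharpness of the Bounds}
In this section we build worst-case systems on an arbitrary network. The constraints that attain $r_*$ come from the dual of the problem in Definition \ref{def_theta}.

\begin{lemma}\label{lem_dual}
There are positive semidefinite $N\times N$ matrices $X_1,\dots,X_N$ with nonnegative entries and $X_m\delta_m=0$, such that $X=\sum_mX_m$ is nonzero and
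\[
\sum_ja_{ij}[X]_{ij}\geq r_*[X]_{ii},\qquad i\in\mathcal V .
\]
\end{lemma}
\begin{proof} See Appendix \ref{app_theta}. \end{proof}

\begin{theorem}\label{thm_sharp} (\textbf{Lower bounds})
Fix $\mathcal A$ satisfying Assumption \ref{ass_graph}, and fix $\varepsilon_1,\dots,\varepsilon_N>0$. There are $c,C,\kappa_0>0$, depending only on $\mathcal A$, such that the following hold. All the systems below have time-invariant constraints and independent Gaussian measurement noises, and they satisfy Assumptions \ref{ass_eco} and \ref{ass_bounds}(a).
\begin{enumerate}
\item For every $\kappa\geq\kappa_0$, there is a time-invariant system with $\kappa_k=\kappa$ and
\[
\mathcal M_k(L)\geq\frac c\kappa\exp\Big(-\frac{CL^2}{L+\kappa}\Big),\qquad k,L\geq1 .
\]
\item There is one system, with unbounded $S_{k,i}$, for which $\limsup_{k\to\infty}\mathcal M_k(L)\geq c/L^2$ for every $L\geq1$.
\item For every $\theta\in(0,\theta_*)$, there is a system satisfying also Assumption \ref{ass_bounds}(b), for which
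\[
\limsup_{L\to\infty}\Big(\limsup_{k\to\infty}\mathcal M_k(L)\Big)^{1/(2L)}\geq\theta .
\]
If $\theta<r_*$, this system can be taken time-invariant.
\end{enumerate}
\end{theorem}
\begin{proof}
In all constructions $A_k=Q_k=I$, $x_0=0$, $\omega_k=0$ and $d_{k,i}=0$. This is admissible because $Q_k$ is only an upper bound on the noise covariance, as it must be under SEC. Then $0<\bar P_{k,j}^{-1}\leq I$. The measurement update gives
\begin{equation}\label{fresh}
B_j\tilde e_{k,j}=\bar P_{k,j}^{-1}(\bar x_{k,j}-x_k)+H_{k,j}^TR_{k,j}^{-1}v_{k,j}.
\end{equation}
The noise $v_k$ has zero mean and is independent of the prediction errors. Therefore $E\{e_{k,i}e_{k,i}^T\}$ is at least the covariance of the part of $e_{k,i}$ generated by $v_k$.

\emph{A family with positive coefficients.} Let $n=N$ and $H_{k,j}=\mathbf 1^T$. Let $v_{k,j}$ have variance $R_{k,j}=1/b_k$, where $b_k\geq2$. Let $\Gamma_m$ be positive semidefinite, with nonnegative entries and with kernel spanned by $\delta_m$. It is realized by a constraint matrix with $N-1$ rows. Since $N\geq2$, we have $G>0$, so ECO holds.

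Fix $k$ and $L$, and write $b=b_k$. All entries of $B_j=\bar P_{k,j}^{-1}+b\mathbf 1\mathbf 1^T$ lie in $[b-1,b+1]$. By (\ref{Omega}), all entries of $\Omega_j^l$ are at least $b-1\geq1$. Run $u^{l+1}=T_lu^l$ from $u_j^0=bB_j^{-1}\mathbf 1$, which is the input generated by $v_k=\mathbf 1$. For $l\geq1$ we have $u_i^l=\xi_i^l\delta_i$, and (\ref{step}) gives
\begin{equation}\label{xi}
\xi_i^1=\frac{b}{\sum_ja_{ij}[B_j]_{ii}}\geq\frac23,\qquad
\xi_i^{l+1}=\sum_ja_{ij}\frac{[\Omega_j^l]_{ij}}{[\Omega_i^{l+1}]_{ii}}\,\xi_j^l .
\end{equation}
In particular, all $\xi_i^l$ are positive. The part of $e_{k,i}$ generated by $v_k$ is $(\sum_jt_jv_{k,j})\delta_i$ for some numbers $t_j$ with $\sum_jt_j=\xi_i^L$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lower}
\mathcal M_k(L)\geq\frac{[G]_{ii}(\xi_i^L)^2}{Nb},\qquad i\in\mathcal V .
\end{equation}

\emph{Proof of 1) and 2).} Take $\Gamma_m=I-\delta_m\delta_m^T$. Then $G=\diag(1-\pi_1,\dots,1-\pi_N)$ and $\kappa_k=(1+Nb)/(1-\max_i\pi_i)$, so $b\leq\kappa_k\leq Cb$. Let $\kappa_0$ be the value at $b=2$. By (\ref{Omega}) and (\ref{kernel}), $[\Omega_i^{l+1}]_{ii}\leq b+1+l$. Hence, for $l\geq1$,
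\[
\min_i\xi_i^{l+1}\geq\frac{b-1}{b+1+l}\min_i\xi_i^l\geq e^{-6l/b}\min_i\xi_i^l .
\]
Also, (\ref{Omega}) gives $[\Omega_i^{l+1}]_{ii}\leq[\Omega_i^l]_{ii}+3\leq4[\Omega_i^l]_{ii}$. The term $j=i$ in (\ref{xi}) then yields $\xi_i^{l+1}\geq a_{ii}\xi_i^l/4$. Taking the better of these two estimates,
\[
\xi_i^L\geq\tfrac23\exp\big(-C\min\{L^2/b,L\}\big)\geq\tfrac23\exp\big(-2CL^2/(L+b)\big).
\]
With constant $b_k$, (\ref{lower}) proves 1). For 2), let $b_k$ take each of the values $2L^2$, $L=1,2,\dots$, infinitely often.

\emph{Proof of 3) for $\theta<r_*$.} Take $b_k=2$ and $\pi_m\Gamma_m=X_m+\eta(I-\delta_m\delta_m^T)$, with $X_m$ from Lemma \ref{lem_dual} and $\eta>0$. Then $G=X+\eta(N-1)I$. Let $\mathcal S=\{i:[X]_{ii}>0\}$, which is nonempty. As $X\geq0$, we have $[X]_{ij}=0$ for $j\notin\mathcal S$. We can thus fix $\eta$ so small that
\[
\sum_{j\in\mathcal S}a_{ij}\frac{[G]_{ij}}{[G]_{ii}}\geq\frac{r_*[X]_{ii}}{[X]_{ii}+\eta(N-1)}>\theta,\qquad i\in\mathcal S .
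\]
By (\ref{Omega}), the matrices $\Omega_j^l-lG$ are bounded uniformly in $k$, $L$ and $l$. So (\ref{xi}) gives $\min_{\mathcal S}\xi_i^{l+1}\geq\theta\min_{\mathcal S}\xi_i^l$ for $l\geq l_0$, where $l_0$ does not depend on $k$ or $L$. For $l<l_0$, the term $j=i$ bounds $\xi_i^{l+1}/\xi_i^l$ from below, again uniformly. By (\ref{lower}), there is $c_\theta>0$ with $\mathcal M_k(L)\geq c_\theta\theta^{2L}$ for all $k,L\geq1$.

\emph{Proof of 3) for $\theta<\mu^2$.} Take an eigenvector of $\mathcal A$ whose eigenvalue has modulus $\mu$. After scaling, its real or imaginary part is a vector $f$ with $|f_i|\leq1$, $\sum_i\pi_if_i=0$ and $\limsup_l|f^l|^{1/l}=\mu$, where $f^l=\mathcal A^lf$. Put
\[
\tau_i^l=\sum_ja_{ij}(f_j^l)^2-(f_i^{l+1})^2\geq0 .
\]
Since $f^l\to0$, telescoping gives $\sum_{s\geq l}\sum_i\pi_i\tau_i^s=\sum_i\pi_i(f_i^l)^2$. Hence some agent $i_0$ satisfies $\limsup_l(\tau_{i_0}^l)^{1/l}\geq\mu^2$.

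Choose $m\neq i_0$. Let $n=2$, $H_{k,j}=I$, $\Gamma_m=\diag(0,1)$, and $\Gamma_j=0$ for $j\neq m$. Fix the initialization of the filter, and let $L_1,L_2,\dots$ contain every positive integer infinitely often. Put $R_{0,j}=I$ and define, recursively in $k\geq1$,
\[
R_{k,j}^{-1}=\begin{pmatrix}3&f_j\\f_j&3\end{pmatrix}-\bar P_{k,j}(L_k)^{-1}.
\]
Here $\bar P_{k,j}(L)$ is the prediction matrix of TPDKF run with $L$ steps at all times. It depends only on the data before time $k$. This defines a single system, with $I\leq R_{k,j}^{-1}\leq4I$. Let $v_{k,j}$ have covariance $R_{k,j}$.

Run the filter with $L$ steps, and consider a time $k$ with $L_k=L$. By (\ref{Omega}),
\[
\Omega_i^l=\begin{pmatrix}3&f_i^l\\f_i^l&3+\sigma_i^l\end{pmatrix},\qquad0\leq\sigma_i^l\leq l .
\]
Take the input $u_j^0=(f_j/3,0)^T$, and let $q_i^l$ be the second coordinate of $u_i^l$. By (\ref{step}), the first coordinate of $\Omega_i^lu_i^l$ equals $f_i^l$ for all $l$. Its second coordinate is therefore $(f_i^l)^2/3+\chi_i^l$, where
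\[
\chi_i^l=\big(3+\sigma_i^l-(f_i^l)^2/3\big)q_i^l .
\]
We have $\chi_i^0=0$ for all $i$ and $\chi_m^l=0$ for all $l$. For $i\neq m$, (\ref{step}) gives $\chi_i^{l+1}=\sum_ja_{ij}\chi_j^l+\tau_i^l/3$. By induction all $\chi_i^l$ are nonnegative, and so
\[
q_{i_0}^L\geq\frac{\tau_{i_0}^{L-1}}{3(L+3)} .
\]
The second coordinate of $e_{k,i_0}$ is a linear form in the vector $(B_j\tilde e_{k,j})_j\in\mathbb R^{2N}$. Since $\sum_j|B_ju_j^0|^2\leq2N$, the squared norm of this form is at least $(q_{i_0}^L)^2/(2N)$. The noise terms in (\ref{fresh}) have joint covariance at least $I$. Thus $\mathcal M_k(L)\geq\pi_m(q_{i_0}^L)^2/(2N)$ for infinitely many $k$. By the choice of $i_0$, the limit superior in 3) is at least $\mu^2$.
\end{proof}

\begin{remark}
For $L^2\geq\kappa\geq\kappa_0$, part 1) matches (\ref{universal}) up to the values of $c$ and $C$. Part 2) shows that the power $L^{-2}$ is optimal and that Assumption \ref{ass_bounds}(b) cannot be removed from Theorem \ref{thm_main}. Part 3) shows that Theorems \ref{thm_rate} and \ref{thm_main} fail for every $\theta<\theta_*$. These are worst-case statements about TPDKF. A particular system may converge faster, and so may another protocol, for instance one that forwards the constraint matrices themselves.
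\end{remark}

\section{Examples}
In this section we evaluate $\theta_*$ exactly on a few networks.

\subsection{Undirected Networks}
The first simulation in \cite{He} uses a path of three agents. With the Metropolis weight $1/3$ on each edge, $\mathcal A$ has eigenvalues $1$, $2/3$ and $0$. Proposition \ref{prop_theta} gives
\[
\theta_*=\rho\begin{pmatrix}1/3&1/3\\1/3&2/3\end{pmatrix}=\frac{3+\sqrt5}{6},\qquad\theta_*^2<0.77 .
\]
On this network, the mean square constraint error of every time-invariant system is $O(0.77^L)$, uniformly in time.

On the complete graph with $a_{ij}=1/N$, we have $\mu=0$ but $\theta_*=1-1/N$. So the rate of ordinary consensus does not determine the decay. For two agents with $a_{11}=a_{22}=a<1/4$, we have $r_*=a$ and $\theta_*=\mu^2=(1-2a)^2$. Thus both terms in Definition \ref{def_theta} are needed.

\subsection{A Directed Cycle}
Let $a_{ii}=a\in(0,1)$ and $a_{i,i+1}=1-a$, with indices modulo $N\geq3$. Then
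\[
r_*=a+(1-a)\cos(\pi/N),\qquad\mu^2=1-4a(1-a)\sin^2(\pi/N).
\]
The second formula follows from the eigenvalues of a circulant matrix. For the first, call the right side $r_0$. The adjacency matrix of a path with $N-1$ vertices has largest eigenvalue $2\cos(\pi/N)$. So $r(\mathbf 1)=r_0$, attained at $f_i$ proportional to $\sin(i\pi/N)$. For arbitrary $w$, the quantity $\sum_iw_if_i(\sum_ja_{ij}f_j-r_0f_i)$ sums to zero over the $N$ cyclic shifts of this $f$. It is therefore nonnegative for some shift, and $r(w)\geq r_0$. Since $\rho(\mathcal A_{-m})=a<r_*$, the equality in Proposition \ref{prop_theta} does not extend to all directed networks.

\section{Conclusions}
We determined the worst-case dependence of the constraint error of TPDKF on the fusion-projection number, for fixed strongly connected networks. The weighted error is of order $L^{-2}$ in the worst case over all systems. When the information ratio is bounded, it decays exponentially, with the exact worst-case factor $\theta_*^2$ per step. Under ECO and Assumption \ref{ass_bounds}, this turns the linear gain in the mean square boundedness theorem of \cite{He} into an exponential one. Switching networks and the event-triggered filter of \cite{He} are not covered by our results.

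\appendices

\section{Proofs of Lemmas \ref{lem_energy}, \ref{lem_metric} and \ref{lem_transfer}}\label{app_basic}
\emph{Lemma \ref{lem_energy}.} Expand the squares in $\mathcal E_l(u)$. The terms quadratic in $u$ sum to $\|u\|_l^2$, because $\sum_i\pi_ia_{ij}=\pi_j$. By (\ref{step}) with $h=T_lu$, the cross terms sum to $-2\|T_lu\|_{l+1}^2$. By (\ref{kernel}), the remaining terms sum to $\|T_lu\|_{l+1}^2$. This proves the identity.

If $z\in\ker G$, then $\mathbf z\in\mathcal K$. Relation (\ref{kernel}) shows that $T_l\mathbf z=\mathbf z$. Summing (\ref{step}) with $h_i=z$ against $\pi_i$ gives the last claim.

\emph{Lemma \ref{lem_metric}.} Strong connectivity and the positive diagonal give $a_*=\min_{i,m}a_{im,N-1}>0$. As $\mathcal A$ is stochastic, $a_{im,s}\geq a_*$ for all $s\geq N-1$. For $l\geq N$ we have $l-N+1\geq l/N$. Hence (\ref{Omega}) gives $(a_*/N)\bar\Omega^l\leq\Omega_i^l\leq\bar\Omega^l/\pi_i$. Since $l\nu^l$ is bounded, (\ref{equiv}) follows.

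The matrix with entries $a_{im}-\pi_m$ has spectral radius $\mu$, so $|a_{im,s}-\pi_m|\leq C\nu^s\pi_m$ for all $s\geq0$. Inserting this into (\ref{Omega}) and summing the geometric series proves the first part of (\ref{perturb}). The second part follows from the first and from $\bar\Omega^{l+1}-\bar\Omega^l=G$.

By (\ref{equiv}), $|u_j-(T_lu)_i|^2_{\bar\Omega^l}\leq C\mathcal E_l(u)$ whenever $a_{ij}>0$, including $j=i$. These pairs link all $2N$ vectors $u_j$ and $(T_lu)_i$ into a connected graph. The triangle inequality along its paths proves the first part of (\ref{poincare}). Finally, $\Gamma_mu_m=0$ and $l\pi_m\Gamma_m\leq\bar\Omega^l$, so
\[
l\,|u_i|_G^2=\sum_ml\pi_m|u_i-u_m|^2_{\Gamma_m}\leq N\osc_l(u)^2 .
\]

\emph{Lemma \ref{lem_transfer}.} For a unit vector $y$, write $y^T\Psi u=\langle h,u\rangle_0$. The hypothesis gives $\|h\|_0^2\leq\gamma$. By convexity of the square and (\ref{consistency}),
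\[
E\{\langle h,\tilde e\rangle_0^2\}\leq\sum_j\pi_jE\{(h_j^TB_j\tilde e_{k,j})^2\}\leq\sum_j\pi_jh_j^TB_jh_j\leq\gamma .
\]

\section{Proof of Lemma \ref{lem_smooth}}\label{app_smooth}
Let $\nu=(1+\mu)/2$ and $l\geq N$. By (\ref{equiv}) and $\bar\Omega^l\leq\bar\Omega^{l+1}\leq\bar\Omega^{l+2}\leq3\bar\Omega^l$, the norms $\|\cdot\|_l$, $\|\cdot\|_{l+1}$ and $\|\cdot\|_{l+2}$ are uniformly equivalent. For $h\in\mathcal K$, put
\[
[h]_l=\osc_l(h)+\|h\|_l/l,
\]
and note that $[h]_l\leq C\|h\|_l$. By (\ref{poincare}) and $\nu^l\leq Cl^{-3}$,
\[
|h_i|^2_{\Lambda^l}\leq C\nu^l\|h\|_l^2+N\osc_l(h)^2/l\leq C[h]_l^2/l .
\]
Hence, if $M$ is symmetric with $\pm M\leq C\Lambda^l$, then for all $y\in\mathbb R^n$,
\begin{equation}\label{bilinear}
|h_i^TMy|\leq C|h_i|_{\Lambda^l}|y|_{\Lambda^l}\leq\frac Cl\,[h]_l\,|y|_{\bar\Omega^l}.
\end{equation}
Put $\phi^l=u^l-u^{l+1}\in\mathcal K$, $Y_l=\|\phi^l\|_{l+1}^2$ and $F_l=\mathcal E_{l+1}(\phi^l)$.

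\emph{Step 1: size of the increment.} Let $h\in\mathcal K$. By (\ref{step}), (\ref{kernel}) and the identity $\sum_{i,j}\pi_ia_{ij}(u_i^l-u_j^l)=0$,
\begin{align*}
\langle h,\phi^l\rangle_{l+1}&=\sum_{i,j}\pi_ia_{ij}h_i^T\Omega_j^l(u_i^l-u_j^l)\\
&=\sum_{i,j}\pi_ia_{ij}\Big(h_i^T(\Omega_j^l-\bar\Omega^l)+(h_i-h_1)^T\bar\Omega^l\Big)(u_i^l-u_j^l).
\end{align*}
By (\ref{perturb}), (\ref{poincare}) and (\ref{bilinear}), this is at most $C[h]_l\sqrt{\Delta_l}$. The choice $h=\phi^l$ gives $Y_l\leq C[\phi^l]_l\sqrt{\Delta_l}$, and in particular $Y_l\leq C\Delta_l$. Now use (\ref{poincare}) at $l+1$, the inequality $\osc_l\leq\osc_{l+1}$, and $\|T_{l+1}\phi^l\|_{l+2}^2\leq Y_l$. They give
\begin{equation}\label{brackets}
[\phi^l]_l+[T_{l+1}\phi^l]_l\leq C\big(\sqrt{F_l}+\sqrt{\Delta_l}/l\big).
\end{equation}
Consequently,
\begin{equation}\label{Ysize}
Y_l\leq C\sqrt{F_l\Delta_l}+C\Delta_l/l .
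\end{equation}

\emph{Step 2: evolution of the increment.} We have $\phi^{l+1}=T_{l+1}\phi^l+g^l$, where $g^l=u^{l+1}-T_{l+1}u^l\in\mathcal K$. For $h\in\mathcal K$, apply (\ref{step}) and (\ref{kernel}), first at $l+1$ and then at $l$:
\begin{align*}
\langle h,g^l\rangle_{l+2}&=\sum_{i,j}\pi_ia_{ij}h_i^T\Omega_j^{l+1}(u_i^{l+1}-u_j^l)\\
&=\sum_{i,j}\pi_ia_{ij}h_i^T(\Omega_j^{l+1}-\Omega_j^l)(u_i^{l+1}-u_j^l).
\end{align*}
By (\ref{perturb}), (\ref{bilinear}) and the definition of $\Delta_l$, its absolute value is at most $(C/l)[h]_l\sqrt{\Delta_l}$. The choice $h=g^l$ gives $\|g^l\|_{l+2}^2\leq C\Delta_l/l^2$. The choice $h=T_{l+1}\phi^l$, together with (\ref{brackets}) and Lemma \ref{lem_energy}, then gives
\begin{align}
Y_{l+1}&=Y_l-F_l+2\langle T_{l+1}\phi^l,g^l\rangle_{l+2}+\|g^l\|_{l+2}^2\nonumber\\
&\leq Y_l-F_l+\frac Cl\sqrt{F_l\Delta_l}+\frac{C\Delta_l}{l^2}\leq Y_l-\frac{F_l}2+\frac{C\Delta_l}{l^2}.\label{Ystep}
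\end{align}

\emph{Step 3: weighted summation.} For $m\leq l<L$, put $t=l-m+1\leq l$. By (\ref{Ystep}) and (\ref{Ysize}),
\begin{align*}
t^2Y_{l+1}-(t-1)^2Y_l&\leq2tY_l-\tfrac12t^2F_l+C\Delta_l\\
&\leq Ct\sqrt{F_l\Delta_l}-\tfrac12t^2F_l+C\Delta_l\leq C\Delta_l .
\end{align*}
Summing over $l$ yields $(L-m)^2Y_L\leq CV_m$. Finally, by (\ref{equiv}) and (\ref{perturb}),
\[
\Delta_L=\big(\|u^L\|_L^2-\|u^L\|_{L+1}^2\big)+\langle\phi^L,u^L+u^{L+1}\rangle_{L+1}
\leq\frac{CV_L}{L}+C\sqrt{Y_LV_L}\leq\frac{CV_m}{L-m}.
\]

\section{Proofs of Proposition \ref{prop_theta} and Lemma \ref{lem_dual}}\label{app_theta}
\emph{Proposition \ref{prop_theta}.} Let $f\in\mathcal F$ be a nonnegative Perron eigenvector of $\mathcal A_{-m}$, extended by $f_m=0$. Then $f_i\sum_ja_{ij}f_j=\rho(\mathcal A_{-m})f_i^2$ for all $i$. Hence $r(w)\geq\rho(\mathcal A_{-m})$ for every $w$. This number is positive because the diagonal of $\mathcal A$ is positive.

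For the weights $w_i=\pi_i$,
\[
\sum_{i,j}\pi_ia_{ij}f_if_j=\sum_i\pi_if_i^2-\frac12\sum_{i,j}\pi_ia_{ij}(f_i-f_j)^2 .
\]
No element of $\mathcal F$ is constant, so the last sum is positive by connectivity. Compactness gives $r_*<1$, and thus $\theta_*<1$.

If $\pi_ia_{ij}=\pi_ja_{ji}$, then $\mathcal A_{-m}$ is self-adjoint for the weights $\pi_i$. For these weights and $f_m=0$, the quotient in Definition \ref{def_theta} is a Rayleigh quotient of $\mathcal A_{-m}$. This proves $r_*\leq\max_m\rho(\mathcal A_{-m})$. If there is also no negative eigenvalue, $\mu$ is the second largest eigenvalue of $\mathcal A$. Cauchy interlacing then gives $\mu^2\leq\mu\leq\rho(\mathcal A_{-m})\leq r_*$.

\emph{Lemma \ref{lem_dual}.} Let $\mathcal X$ be the convex hull of $\{ff^T:f\in\mathcal F\}$, which is compact. For $w$ in the probability simplex and $X\in\mathcal X$, put
\[
\psi(w,X)=\sum_iw_i\Big(\sum_ja_{ij}[X]_{ij}-r_*[X]_{ii}\Big).
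\]
If all $w_i$ are positive, $r(w)\geq r_*$ implies $\max_X\psi(w,X)\geq0$. By continuity, this holds on the whole simplex. For a bilinear function on a product of compact convex sets, the minimum and the maximum may be interchanged \cite{Sion}. So some $X\in\mathcal X$ has $\psi(\delta_i,X)\geq0$ for all $i$. It has trace one and is a finite convex combination of matrices $ff^T$. Assign each term to an index $m$ with $f_m=0$, and let $X_m$ be the sum of the terms assigned to $m$.

\section{Proof of Lemma \ref{lem_bounded}}\label{app_bounded}
Constants here may depend on the system and on the $\varepsilon_j$, but not on time or on $L$. If $a_{ij}>0$, then $a_{ij,L}\geq a_{ii}^{L-1}a_{ij}$ for all $L\geq1$, and $a_{ij,L}\geq a_*$ for $L\geq N-1$. So $a_{ij,L}\geq c$ for all $L\geq1$. Put $O_{t,j}=S_{t,j}+D_{t,j}^TD_{t,j}$. These matrices are uniformly bounded by Assumption \ref{ass_bounds}. For $t\geq1$, (\ref{Omega}) gives
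\begin{equation}\label{spread}
P_{t,j}^{-1}\geq c\,O_{t,j},\qquad P_{t+1,i}^{-1}\geq c\,\bar P_{t+1,j}^{-1}\quad\text{if }a_{ij}>0 .
\end{equation}

Suppose that $0\leq Z\leq P_{t,j}^{-1}$, and put $Z'=A_t^{-T}ZA_t^{-1}$. Then $\lambda_{\max}(Z'\bar P_{t+1,j})\leq1+C\lambda_{\max}(Z)$. Hence
\begin{equation}\label{predict}
\bar P_{t+1,j}^{-1}\geq\frac{A_t^{-T}ZA_t^{-1}}{1+C\lambda_{\max}(Z)}.
\end{equation}

Let $t_0=k-N-\bar N+1\geq1$ and $t_0\leq t\leq t_0+\bar N$. As $k-t\geq N-1$, any agent $j$ is joined to $i$ by a walk of length exactly $k-t$. Start from $Z=c\,O_{t,j}$ and apply (\ref{predict}) and (\ref{spread}) along this walk. It has fewer than $N+\bar N$ steps, so the matrices $Z$ that occur are uniformly bounded. We obtain
\[
P_{k,i}^{-1}\geq c\,\Phi_{k,t}^{-T}O_{t,j}\Phi_{k,t}^{-1}.
\]
Average over $j$ and $t$, and use $\Phi_{k,t}^{-1}=\Phi_{t,t_0}\Phi_{k,t_0}^{-1}$ and Assumption \ref{ass_eco}. This gives $P_{k,i}^{-1}\geq c\,\alpha\,\Phi_{k,t_0}^{-T}\Phi_{k,t_0}^{-1}$. Since $\Phi_{k,t_0}$ is uniformly bounded, the lemma follows.

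\end{document}
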